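\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\real}{\mathbb{R}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\hull}{\operatorname{hull}}

\title{A Short Soundness Proof for Abstraction based\\ Output Range Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the theorem of Prabhakar and Rahimi Afzal that merging
the neurons of a ReLU network, with suitably scaled interval weights, preserves
every input/output pair. Earlier proofs construct abstract weights that reproduce
a given execution. We calculate with the weight intervals themselves, so that
nothing has to be constructed. The full theorem then follows in two steps:
nonnegative scalars distribute over an interval, and an interval contains the mean
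of any finite list of its points. The proof needs no auxiliary network, no lemma
and no case analysis on which neurons are active.
\end{abstract}

\section{Introduction}

Before a neural network is trusted to control a vehicle or an aircraft, one would
like guaranteed bounds on the outputs it can produce. Checking such bounds is
NP-hard for networks with rectified linear unit (ReLU)
activations~\cite{reluplex}, and solvers slow down rapidly as neurons are added.
It is therefore attractive to analyze a smaller network in place of the given one.

Prabhakar and Rahimi Afzal~\cite{inn} obtain such a network by partitioning each
hidden layer into blocks and turning each block into one neuron. The edge between
two blocks carries an interval, namely the hull of the original weights scaled by
the size of the source block. The result is an \emph{interval neural network}
(INN). Their main theorem says that this abstraction is \emph{sound}: it admits
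every input/output pair of the given network. Their proof splits the abstraction
of a layer into a left and a right abstraction, and passes through three
propositions and two lemmas.

We give a direct proof of the same theorem. As in~\cite{inn}, the given network
may itself have interval weights and biases, the inputs may have either sign, and
the hidden layers may be partitioned in any way.

The key observation is that soundness asks only that suitable abstract weights
exist, and their existence amounts to one number lying in one interval. Give each
abstract neuron in some layer the mean value of its block. The values available to
an abstract neuron in the next layer then form an interval. By the distributive
law, this interval contains the value of every concrete neuron in the
corresponding block. Hence it contains their mean, and the block means form an
execution of the abstract network.

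\paragraph{Related work.}
Output bounds can be established by satisfiability solving~\cite{reluplex} or by
mixed integer linear programming~\cite{range}. Other ways of merging neurons are
studied in~\cite{elboher,deepabstract,bisim}. Besides~\cite{inn}, the closest work
is that of Sotoudeh and Thakur~\cite{ann}, which contains the only other soundness
proof for this construction that we know of. They extend the construction to other
weight domains, such as octagons and polyhedra, and characterize the activation
functions for which it is sound.

The idea of representing a block by its mean is due to~\cite{inn}, and both
earlier proofs rely on means and on convexity. Calculating with intervals is
classical~\cite{moore}, as is the distributive law that we
use~\cite[Theorem~3.2]{rockafellar}. Our contribution is to show that this law
replaces the construction of weights, which is where the work of the earlier
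proofs lies. Section~\ref{sec:compare} gives a detailed comparison.

\section{Interval Neural Network}

We recall the model of~\cite{inn}, writing each pair of lower and upper bounds as
one interval.

\paragraph{Preliminaries.}
An \emph{interval} is a set $[l,u]\subseteq\real$ with $l\le u$, and $\hull X$ is
the smallest interval containing $X$. Let $\sigma(x)=\max(0,x)$. Sums, scalar
multiples and $\sigma$ act on sets elementwise:
\[
X+Y=\{x+y \mid x\in X,\ y\in Y\},\qquad
cX=\{cx \mid x\in X\},\qquad
\sigma(X)=\{\sigma(x) \mid x\in X\}.
\]
These operations preserve inclusions and take intervals to intervals; in
particular, $\sigma([l,u])=[\sigma(l),\sigma(u)]$. A \emph{valuation} of a set $S$
is a function $S\to\real$. A \emph{partition} of $S$ is a family of disjoint
nonempty sets, called \emph{blocks}, whose union is $S$.

\begin{definition}[Interval Neural Network]
An INN $T$ consists of disjoint finite sets of nodes $S_0,\dots,S_k$, called
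layers, and for each $0\le i<k$,
\begin{itemize}
\item[-] a weight interval $W_i(s,t)$ for every $s\in S_i$ and $t\in S_{i+1}$;
\item[-] a bias interval $b_{i+1}(t)$ for every $t\in S_{i+1}$.
\end{itemize}
\end{definition}

An ordinary neural network is the case in which all the intervals are points. To
compute its value, a node $t$ chooses a weight $w_s\in W_i(s,t)$ for each incoming
edge and a bias $\beta\in b_{i+1}(t)$, and returns
$\sigma(\beta+\sum_s w_s v_i(s))$, where $v_i$ is the valuation of the previous
layer. All the choices are independent. In set notation, this reads as follows.

\begin{definition}[Semantics]
An \emph{execution} of $T$ is a sequence $v_0,\dots,v_k$ of valuations of
$S_0,\dots,S_k$ such that, for all $0\le i<k$ and $t\in S_{i+1}$,
\begin{equation}\label{eq:sem}
v_{i+1}(t)\in\sigma\Big(b_{i+1}(t)+\sum_{s\in S_i}v_i(s)\,W_i(s,t)\Big).
\end{equation}
The semantics $\sem{T}$ is the set of pairs $(v_0,v_k)$ that arise from executions.
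\end{definition}

Output range analysis asks for bounds on $v_k$ that hold for all
$(v_0,v_k)\in\sem{T}$ with $v_0$ in a given set. If $\sem{T}\subseteq\sem{T'}$,
then any such bounds for $T'$ are also valid for $T$.

\section{Our Approach}

Section~\ref{sec:abs} states the construction and the theorem, and contains the
entire proof. Section~\ref{sec:compare} compares it with the earlier proofs and
records a consequence.

\subsection{Abstraction of an INN}\label{sec:abs}

A \emph{partition of $T$} is a sequence $P=(P_0,\dots,P_k)$, where $P_i$ is a
partition of $S_i$. We identify a singleton block $\{s\}$ with the node $s$.

\begin{definition}[Abstract Neural Network~\cite{inn}]
The INN $T/P$ has layers $P_0,\dots,P_k$. For $A\in P_i$ and $B\in P_{i+1}$, let
\[
H_i(A,B)=\hull\bigcup_{s\in A,\ t\in B}W_i(s,t).
\]
The weights and biases of $T/P$ are
\[
\widehat W_i(A,B)=|A|\,H_i(A,B),\qquad
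\hat b_{i+1}(B)=\hull\bigcup_{t\in B}b_{i+1}(t).
\]
\end{definition}

The following is Theorem~1 of~\cite{inn}.

\begin{theorem}\label{thm:main}
Let $T$ be an INN, and let $P$ be a partition of $T$ in which $P_0$ and $P_k$
consist of singletons. Then $\sem{T}\subseteq\sem{T/P}$.
\end{theorem}

\begin{proof}
Let $v_0,\dots,v_k$ be an execution of $T$, and put
$\bar v_i(A)=\frac{1}{|A|}\sum_{s\in A}v_i(s)$ for $A\in P_i$. Since
$\bar v_0=v_0$ and $\bar v_k=v_k$, it suffices to show that
$\bar v_0,\dots,\bar v_k$ is an execution of $T/P$.

Fix $i<k$ and $B\in P_{i+1}$. For all $t\in B$ and $A\in P_i$,
\begin{equation}\label{eq:block}
\sum_{s\in A}v_i(s)\,W_i(s,t)
\subseteq\sum_{s\in A}v_i(s)\,H_i(A,B)
=\Big(\sum_{s\in A}v_i(s)\Big)H_i(A,B)
=\bar v_i(A)\,\widehat W_i(A,B).
\end{equation}
The middle step is trivial for $i=0$, where $A$ is a singleton. For $i>0$ it holds
because the $v_i(s)$ are values of $\sigma$, and $x[l,u]+y[l,u]=(x+y)[l,u]$ for
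$x,y\ge0$ (compare endpoints).

Sum~\eqref{eq:block} over $A$, add $b_{i+1}(t)\subseteq\hat b_{i+1}(B)$, and apply
$\sigma$. By~\eqref{eq:sem},
\begin{equation}\label{eq:node}
v_{i+1}(t)\in
\sigma\Big(\hat b_{i+1}(B)+\sum_{A\in P_i}\bar v_i(A)\,\widehat W_i(A,B)\Big)
\qquad\text{for every } t\in B.
\end{equation}
The right side is an interval that does not depend on $t$, so it also contains the
mean $\bar v_{i+1}(B)$. This is condition~\eqref{eq:sem} for the node $B$ of $T/P$.
\end{proof}

\subsection{Comparison with the earlier proofs}\label{sec:compare}

Nothing in this subsection is needed for Theorem~\ref{thm:main}.

\paragraph{What has been removed.}
The proof in~\cite{inn} has three parts.
\begin{itemize}
\item[-] To merge source nodes, it defines a left abstraction, solves for the
weight $\sum_s w_s v(s)/\bar v$, and bounds this quotient (Propositions~1 and~2
there). Line~\eqref{eq:block} takes the place of this part. It never divides by a
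node value, so a block with mean zero needs no separate treatment.
\item[-] To merge target nodes, it defines a right abstraction, selects the nodes
of least and greatest value in each block, and interpolates their weights and
biases. There are three cases, according to which of the two nodes are active
(Proposition~3 there). This part disappears, because the set in~\eqref{eq:node} is
an interval by its form, and we take the mean after $\sigma$ has been applied.
\item[-] It shows that the two abstractions compose to a layer of $T/P$, and
carries a set of abstract valuations through the layers (Lemmas~2 and~1 there).
This part also disappears, because we check one explicit sequence directly against
the definition of $T/P$.
\end{itemize}
Proposition~1 of~\cite{inn} is stated for arbitrary real values, but it needs a
sign condition: the values $(1,-1)$ with weights $(1,0)$ have mean $0$ and weighted
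sum $1$. This does not affect the theorem, for the reason given
after~\eqref{eq:block}.

Sotoudeh and Thakur~\cite{ann} abstract a weight matrix $M$ through the
column-scaled products $D^{\mathsf T}MC$, where $C$ and $D$ are matrices of convex
combinations over the source and target blocks. Their proof builds such matrices
for the given input, checks that they produce the required pre-activation values,
and uses an intermediate value property to choose those values so that the block
means come out after activation. Our proof selects neither matrices nor
pre-activation values. The saving comes from the independence of the weight choices
in an INN, which lets us treat one node at a time. Their argument also covers
domains that couple different weights. Those lie outside Theorem~\ref{thm:main},
and we make no claim about them.

\paragraph{What remains is needed.}
Our proof uses the mean, the nonnegativity of $\sigma$, and the fact that $\sigma$
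takes intervals to intervals. Thus it applies unchanged to any continuous
nonnegative activation function. Conditions of this kind were shown to be necessary
in~\cite{ann}. To see the role of each ingredient, take one input node with value
$1$, zero biases, and two hidden nodes with incoming weights $1$ and $-1$. Merge
the hidden nodes, and keep ReLU at the outputs.
\begin{itemize}
\item[-] With one output node and outgoing weights $(1,1)$, the output is $1$ and
the abstract outgoing weight is exactly $2$. The merged node is forced to take the
value $1/2$, which is the mean.
\item[-] In the same network, replace the hidden activation by the indicator of
$x>0$, which is nonnegative but does not preserve intervals. The output is still
$1$, while the abstraction produces only $0$ and $2$.
\item[-] Instead, let the hidden activation be the identity, which preserves
intervals but takes negative values. Two output nodes with weights $(1,0)$ and
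$(0,-1)$ both have value $1$. Their abstract weights are $[0,2]$ and $[-2,0]$, so
the abstraction cannot make both positive.
\end{itemize}

\paragraph{Where precision is lost.}
The only step of~\eqref{eq:block} that can be strict is the passage to the hull,
and taking hulls in fact accounts for all the imprecision of the abstraction. Let
$T^P$ be the INN with the same nodes as $T$ in which, for $s\in A\in P_i$ and
$t\in B\in P_{i+1}$, the edge $(s,t)$ has weight $H_i(A,B)$ and the node $t$ has
bias $\hat b_{i+1}(B)$.

\begin{corollary}\label{cor:exact}
Under the hypotheses of Theorem~\ref{thm:main}, $\sem{T/P}=\sem{T^P}$.
Consequently, $\sem{T/Q}\subseteq\sem{T/P}$ for every partition $Q$ of $T$ each of
whose blocks lies in a block of $P$.
\end{corollary}

The corollary is proved in the supplementary material.

\section{Conclusions}

We have proved the soundness theorem of~\cite{inn}, in its full generality, from
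the distributive law for intervals and the fact that intervals are closed under
means. The same viewpoint shows that merging loses nothing beyond the widening of
the weights and biases, so that splitting a block never enlarges the output range.
It does not say which partition of a given size is the most precise, a question
raised in~\cite{inn}.

\section{Supplementary material}

\paragraph{Proof of Corollary~\ref{cor:exact}.}
Since $T^P/P=T/P$, Theorem~\ref{thm:main} gives $\sem{T^P}\subseteq\sem{T/P}$. For
the converse we use valuations that are constant on blocks, as in~\cite{bisim}. Let
$u_0,\dots,u_k$ be an execution of $T/P$, and put $v_i(s)=u_i(A)$ for
$s\in A\in P_i$. The sum of $|A|$ copies of an interval $H$ is $|A|H$, so
\[
\sum_{s\in A}v_i(s)\,H_i(A,B)=u_i(A)\,\widehat W_i(A,B)
\qquad\text{for all } A\in P_i,\ B\in P_{i+1}.
\]
Hence condition~\eqref{eq:sem} for a node $t\in B$ of $T^P$ coincides with
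condition~\eqref{eq:sem} for the node $B$ of $T/P$. Thus $v_0,\dots,v_k$ is an
execution of $T^P$, with $v_0=u_0$ and $v_k=u_k$.

If each block of $Q$ lies in a block of $P$, then $Q_0$ and $Q_k$ consist of
singletons, and each interval of $T^Q$ is contained in the corresponding interval
of $T^P$. Therefore $\sem{T/Q}=\sem{T^Q}\subseteq\sem{T^P}=\sem{T/P}$. \qed

\end{document}
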